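\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\nn}[1]{\| #1\|_{\circ}}
\newcommand{\lF}{\ell_{\mathrm F}}
\newcommand{\lK}{\ell_{\mathrm{KL}}}

\title{The semicircle plateau: optimal classification and estimation\\
in sparse Gaussian graphic models with too few samples}
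\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-class classification with rare and weak features, $p$ variables
and $n=p^\theta$ training samples. The precision matrix $\Omega$ is unknown,
has unit diagonals and at most $K$ nonzeros per row, and satisfies
$\|\Omega-I\|\le h<1$. When $n\ll K\log p$ it cannot be estimated
consistently. We determine how much of it can still be used.

Throughout the range $K\log\log p\ll n\ll K\log p$, the minimax classification
boundary is the boundary for known $\Omega$ multiplied by
$2/(1+\sqrt{1-h^2})$. This factor is less than $2$ for every $h$. It lies
strictly between the factor $1$, valid for $n\gg K\log p$, and the factor
$1/(1-h^2)$, valid for $n\ll K$. In the same range we find the exact minimax
risks for estimating $\Omega$ in Fisher and Kullback--Leibler divergence. In
particular, a sparse Gaussian graphic model with any fixed bounds on its
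spectrum can be learned to within $1/4$ nat per variable, and $1/4$ is the best
such constant.

The main tool is a structure theorem. Given a suitable summary with about
$\log\log p$ bits per edge, an arbitrary random sparse matrix of bounded norm
and polynomial degree satisfies the matrix Dyson equation. A sharp trace
inequality for this equation shows that the semicircle law is least favorable.
\end{abstract}

\section{Introduction}

Suppose we have labeled samples $(X_i,Y_i)$, $1\le i\le n$, and wish to predict
the label $Y$ of a new vector $X\in\mathbb R^p$. The labels are independent
uniform signs, and given the labels the vectors are independent, with
\begin{equation}\label{model}
X_i\sim N(Y_i\mu,\Sigma),\qquad X\sim N(Y\mu,\Sigma).
\end{equation}
Neither $\mu$ nor $\Omega=\Sigma^{-1}$ is known. We call a matrix
\emph{$K$-sparse} if no row has more than $K$ nonzeros.

For sparse $\mu$ and $K$-sparse $\Omega$, Fan, Jin and Yao \cite{FJY} showed
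that correlation helps. Let $Z=n^{-1/2}\sum_iY_iX_i$. Selecting features from
$\Omega Z$ (Innovated Thresholding, IT) attains the optimal phase diagram, while
selecting them from $\Omega^{1/2}Z$ (Whitened Thresholding, WT) or from $Z$
(Brute-force Thresholding, BT) does not. To realize this gain, their theory
needs an accurate estimate of $\Omega$. Two facts stand in the way.
\begin{itemize}
\item \emph{Edges are costly to locate.} Each has about $p$ possible
positions, and consistent estimation takes $n\gg K\log p$ samples.
\item \emph{Samples are scarce.} In one microarray study in \cite{HJY},
$n=181$, $p=8491$, and up to $30$ neighbors are screened for each gene. With
$K=30$, we have $K<n<K\log p$.
\end{itemize}
How much of the gain survives when $n\ll K\log p$? In sparse regression, there
are natural priors under which nothing can be learned with so few samples
\cite{RXZ}, and one might expect BT to become minimax here. We show that a
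definite part of the gain always survives, and we compute it.

\subsection{Asymptotic rare and weak model}

We use the calibration of \cite{FJY}. Fix $\theta\in(0,1)$, $r>0$ and
$\beta\in((1-\theta)/2,\,1-\theta)$, and let
\[
n=\lfloor p^\theta\rfloor,\qquad \eps=p^{-\beta},\qquad \tau=\sqrt{2r\log p}.
\]
The coordinates of $\sqrt n\mu$ are independent, equal to $\tau$ with
probability $\eps$ and to $0$ otherwise. For $0<r<\beta$, put
\begin{equation}\label{delta}
\delta(\beta,r)=\begin{cases}\beta-r,& r\le\beta/3,\\
(\beta+r)^2/(8r),&r>\beta/3.\end{cases}
\end{equation}
This decreases continuously from $\beta$ to $\beta/2$. Let
$\rho^*_\theta(\beta)$ be the solution $r$ of $\delta(\beta,r)=(1-\theta)/2$.
It is the classification boundary for $\Omega=I$ \cite{DJ09,IPT,Jin}, and also
for known, sufficiently sparse $\Omega$ with unit diagonals \cite{FJY}.

Fix $h\in(0,1)$. For a sequence $K=K_p\le p$, define
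\begin{align*}
\cM^+_p(h,K)&=\{\Omega:\ \Omega\text{ is symmetric and $K$-sparse},\
\|\Omega-I\|\le h\},\\
\cM_p(h,K)&=\{\Omega\in\cM^+_p(h,K):\ \Omega(j,j)=1\text{ for all }j\},
\end{align*}
where $\|\cdot\|$ is the spectral norm. It is convenient to introduce
\begin{equation}\label{zeta}
\zeta=\frac{h}{1+\sqrt{1-h^2}}\in(0,1),\qquad\text{so that}\qquad
h=\frac{2\zeta}{1+\zeta^2},\qquad 1+\zeta^2=\frac2{1+\sqrt{1-h^2}}.
\end{equation}

\subsection{Three classification boundaries}

We distinguish three regimes and attach a factor $v$ to each.
\begin{center}
\begin{tabular}{lll}
\hline
Regime & Sample size & Factor $v$\\ \hline
I & $n\gg K\log p$ & $1$\\
II & $K\log\log p\ll n\ll K\log p$ & $2/(1+\sqrt{1-h^2})$\\
III & $n\ll K$ & $1/(1-h^2)$\\ \hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:class}
In each of the three regimes, as $p\to\infty$,
\[
\inf_{\hat Y}\ \sup_{\Omega\in\cM_p(h,K)}P(\hat Y\ne Y)\ \longrightarrow\
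\begin{cases}0,& r>v\,\rho^*_\theta(\beta),\\
1/2,& r<v\,\rho^*_\theta(\beta),\end{cases}
\]
where the infimum is over all trained classifiers.
\end{theorem}

Regime II is the subject of this paper. The other two follow from the same
lemmas and show where the plateau sits. As $h\to1$, the cost of ignoring the
correlations is unbounded, while the minimax cost in Regime II stays below $2$.

\begin{remark}
In \cite[Section 1.9]{FJY}, IT, WT and BT are compared on one known matrix,
made of $2\times2$ blocks with off-diagonal $h$. The three curves reported there
are the three curves of Theorem~\ref{thm:class}. Each of them is thus a
minimax boundary for some range of sample sizes. The classifier that attains the
middle curve here is not WT, which would need $\Omega^{1/2}$.
\end{remark}

\subsection{How much of $\Omega$ can be learned}

For a symmetric matrix $W$, define
\[
\lF(W,\Omega)=\frac1p\tr[(W-\Omega)\Sigma(W-\Omega)],\qquad
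\lK(W,\Omega)=\frac1{2p}[\tr(W\Sigma)-p-\log\det(W\Sigma)],
\]
with $W$ positive definite in the second case. These are the Fisher divergence
(the score matching loss \cite{Hyv}) and the Kullback--Leibler divergence
between $N(0,\Sigma)$ and $N(0,W^{-1})$, per variable.

\begin{theorem}\label{thm:est}
Let $\hat W$ range over estimators based on $n$ independent samples from
$N(0,\Sigma)$.
\begin{itemize}
\item[(a)] In each of the three regimes,
$\inf_{\hat W}\sup_{\Omega\in\cM_p(h,K)}E\lF(\hat W,\Omega)\to1-1/v$.
\item[(b)] In Regime II,
$\inf_{\hat W}\sup_{\Omega\in\cM^+_p(h,K)}E\lK(\hat W,\Omega)\to\zeta^2/4$.
\end{itemize}
\end{theorem}

Part (b) has no condition on the diagonals, and its loss is scale invariant. It
therefore covers the $K$-sparse matrices with spectrum in any fixed interval
$[b,\kappa b]$, $b>0$, for which the limiting risk is
\[
\frac14\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^2<\frac14 .
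\]

\subsection{Why there is a plateau}

It takes on the order of $pK\log p$ bits to describe a member of $\cM_p(h,K)$
accurately. The upper bounds in Regime II come from the following deterministic
fact.

\begin{theorem}\label{thm:dict}
Fix $h,\eta,c_0\in(0,1)$ and suppose $K\ge p^{c_0}$. There are sets $\cW_p$ of
symmetric matrices with spectrum in $[1-h,1+h]$ such that
$\log|\cW_p|=O(pK\log\log p)$ and, for large $p$,
\[
\sup_{\Omega\in\cM_p(h,K)}\min_{W\in\cW_p}\lF(W,\Omega)\le
\frac{\zeta^2}{1+\zeta^2}+\eta,\qquad
\sup_{\Omega\in\cM^+_p(h,K)}\min_{W\in\cW_p}\lK(W,\Omega)\le\frac{\zeta^2}4+\eta.
\]
\end{theorem}

Here is the idea. A matrix with many weak edges departs from the semicircle law
only if the edges close many short cycles. Such edges can be found from a
$1/\log p$ fraction of the others, so they are cheap to describe. The edges that
remain expensive behave like a semicircular matrix. That matrix cannot place its
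eigenvalues at the ends of $[-h,h]$, which is what the factor $1/(1-h^2)$
requires.

The cheap and expensive parts need not commute, so the right notion is an
operator-valued semicircular element \cite{Shl}. Its resolvent solves the
\emph{matrix Dyson equation} \cite{AEK}. Theorem~\ref{thm:dyson} derives this
equation for an arbitrary law on sparse matrices, with no assumption of
independence.

\subsection{Comparison with earlier work}

The rare and weak classification boundary is due to Donoho and Jin \cite{DJ09},
Jin \cite{Jin}, and Ingster, Pouet and Tsybakov \cite{IPT}; see \cite{MK} for a
recent multiclass version. The closest work to ours is \cite{FJY}. There $K$ is
at most multi-logarithmic, and for unknown $\Omega$ the whole boundary is
attained when $\theta>1/2$. The spectral conditions in \cite{FJY} are weaker
than ours. Huang, Jin and Yao \cite{HJY} combine that classifier with a fast
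estimator of $\Omega$, and prove optimality in a setting where the graph is
recovered. Bickel and Levina \cite{BL} bound the cost of ignoring correlations
in terms of the condition number.

For estimation, \cite{RBLZ,CLZ} give the rate $K\log p/n$ in squared Frobenius
norm per variable, in settings where it tends to zero. We know of no earlier
determination of the minimax risk, or of the classification boundary, in
Regime II.

Several of our techniques have familiar sources. The choice of the summary is an
energy increment argument, as in \cite{Tao}. Entrywise sampling of a matrix is
from \cite{AM}. Using a small sample to confine the remaining edges is in the
spirit of the container method \cite{BMS,ST}. Lemma~\ref{lem:score} is a
conditional second moment argument of the kind used in \cite{RXZ}.

\subsection{Summary and possible extensions}

Between the boundary for known $\Omega$ and the boundary for BT there is a third
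minimax boundary, determined by the semicircle law. Two questions remain open.

The first concerns the transitions. Our proofs show that the factor lies in
$[1,1+\zeta^2]$ whenever $n\gg K\log\log p$, and in $[1+\zeta^2,1/(1-h^2)]$
whenever $n\ll K\log p$. We do not determine it when $n\asymp K\log p$, or when
$n$ is between $K$ and $K\log\log p$ in order. We conjecture that the plateau
extends to all $n\gg K$.

The second concerns computation. Our estimator searches through $\cW_p$, and we
do not know whether the plateau can be attained in polynomial time.

\subsection{Content}

Section~\ref{sec:dyson} proves the structure theorem. Section~\ref{sec:upper}
proves the trace inequality and Theorem~\ref{thm:dict}, and constructs the
classifier. Section~\ref{sec:lower} gives the lower bounds and ends with the
proofs of Theorems~\ref{thm:class}--\ref{thm:est}.

\subsection{Notation}

We write $a_p\ll b_p$ for $a_p/b_p\to0$. The positive constants $c,C$ do not
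depend on $p$ and may change from line to line. A prime denotes the transpose,
$\|M\|_{\max}$ is the largest absolute entry, and $\preceq$ is the positive
semidefinite order. Scalars added to matrices stand for multiples of $I$.
Always $\Delta=\Omega-I$. Shannon entropy is $\Ent$, and $E_U=E[\,\cdot\,|U]$.

For a random $p\times p$ matrix $M$, let
\[
\av M=p^{-1}E\tr M,\qquad \nn M=\av{M'M}^{1/2}.
\]
We write $M\simeq N$ if $\nn{M-N}\to0$, and $M\precsim N$ if
$M\preceq\tilde N$ for some symmetric $\tilde N\simeq N$. A matrix is
\emph{bounded} if its spectral norm is surely at most $C$.

\section{Sparse matrices are conditionally semicircular}\label{sec:dyson}

In this section $K\ge p^{c_0}$ and $\lambda=\log p$. For each $p$, let $\Delta$
be a random symmetric $K$-sparse matrix with $\|\Delta\|\le h$ and with entries
in $p^{-2}\mathbb Z$. Its law is otherwise arbitrary.

Given a random variable $U$, defined jointly with $\Delta$, put
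\[
B=E_U\Delta,\qquad A=\Delta-B,\qquad \cS[T]=E_U[ATA],\qquad
G(z)=E_U(z+\Delta)^{-1},
\]
for $U$-measurable matrices $T$ and real $|z|>h$. The linear map $\cS$ preserves
$\preceq$, has norm at most $4$ for both $\|\cdot\|$ and $\nn\cdot$, and
satisfies $\av{T_1\cS[T_2]}=\av{\cS[T_1]T_2}$.

\begin{theorem}\label{thm:dyson}
Let $\omega_p\to\infty$. There are finitely valued random variables $U=U_p$ with
$\Ent(U)\le\omega_p\,pK\log\log p$ such that, for every fixed real $z$ with
$|z|>h$,
\begin{equation}\label{dyson}
G(z)^{-1}+\cS[G(z)]\simeq z+B .
\end{equation}
\end{theorem}

\subsection{Finding large entries from a small sample}

\begin{lemma}\label{lem:anti}
Let $x\ne0$ and $0<\gamma\le1/2$. If $\xi$ is a sum of independent centered
variables, each bounded by $\gamma|x|$, then
$P(|x+\xi|\le\gamma|x|)\le C\gamma^{2/3}$.
\end{lemma}

\begin{proof}
Let $s^2=\Var\xi$. The probability is at most $4s^2/x^2$ by Chebyshev's
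inequality, and at most $C\gamma|x|/s$ by the Berry--Esseen theorem. Use the
first bound if $s\le\gamma^{1/3}|x|$ and the second otherwise.
\end{proof}

\begin{definition}
A \emph{sketch} $D$ of $\Delta$ is formed independently over ordered pairs
$(u,w)$. If $\Delta(u,w)^2>\lambda/K$, then $D(u,w)=\Delta(u,w)$. Otherwise
$D(u,w)$ equals $\lambda\Delta(u,w)$ with probability $1/\lambda$, and $0$ with
the remaining probability.
\end{definition}

Each row of $\Delta$ has Euclidean norm at most $1$, so a sketch has at most
$2pK/\lambda$ nonzeros on average. The position and value of each take
$O(\lambda)$ bits. Hence
\begin{equation}\label{sketchcost}
\Ent(D)\le CpK .
\end{equation}

For the next lemma, regard $\Delta$ as nonrandom and fix $k\ge1$. Let
$T,R_0,P_0,\dots,P_{k-1}$ be bounded nonrandom matrices with
\begin{equation}\label{maxnorm}
\|\Delta^i-P_i\|_{\max}\le K^{-1/4},\qquad
\|(\Delta^i-P_i)T\|_{\max}\le K^{-1/4},\qquad 0\le i<k .
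\end{equation}
Define
\begin{equation}\label{defR}
\mathcal R(D_1,\dots,D_k)=D_1\cdots D_kT-\sum_{i=1}^kP_{i-1}D_iP_{k-i}T-R_0,
\qquad R=\mathcal R(\Delta,\dots,\Delta).
\end{equation}
Take independent sketches $D_1,\dots,D_k$. Let $\cC$ be the set of positions at
which $\mathcal R(D_1,\dots,D_k)$ is at least $\lambda^{-k-1}K^{-1/2}$ in absolute
value. If there are more than $pK\lambda^{6k+3}$ such positions, set
$\cC=\emptyset$ instead.

\begin{lemma}\label{lem:container}
If $|R(j,l)|\ge\lambda^{-1}K^{-1/2}$, then $P((j,l)\notin\cC)=o(1)$. The $o(1)$
depends only on $k$, $c_0$ and the bound on the matrices.
\end{lemma}

\begin{proof}
The entries of $\Xi_i=D_i-\Delta$ are independent, centered and bounded by
$\lambda^{3/2}K^{-1/2}$. Their variances sum to at most $\lambda$ in each row and
column. By the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp},
$P(\|\Xi_i\|>\lambda^2)\le2pe^{-c\lambda^3}$.

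Condition on $D_1,\dots,D_{i-1}$, and suppose their norms are at most
$2\lambda^2$. For $0\le m\le k$, each entry of $D_1\cdots D_{i-1}\Xi_i\Delta^m$
is a sum of independent centered terms whose squared bounds add up to at most
$(2\lambda^2)^{2k}\lambda^3/K$. By Hoeffding's inequality, all these entries are
at most $K^{-1/4}/k$ in absolute value with probability $1-o(1)$. Telescoping,
the event
\[
\mathcal E_i=\bigl\{\|D_m\|\le2\lambda^2\text{ and }
\|D_1\cdots D_m-\Delta^m\|_{\max}\le K^{-1/4}\text{ for }1\le m\le i\bigr\}
\]
has probability $1-o(1)$ for each $i\le k$.

Let $x_i$ be the $(j,l)$ entry of $\mathcal R(D_1,\dots,D_i,\Delta,\dots,\Delta)$.
Then $x_i-x_{i-1}=\sum_{u,w}c_{uw}\Xi_i(u,w)$, where
\[
c_{uw}=(D_1\cdots D_{i-1})(j,u)\,(\Delta^{k-i}T)(w,l)
-P_{i-1}(j,u)\,(P_{k-i}T)(w,l).
\]
On $\mathcal E_{i-1}$, \eqref{maxnorm} gives $|c_{uw}|\le CK^{-1/4}$. So, given
$D_1,\dots,D_{i-1}$, the increment is a sum of independent centered terms bounded
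by $C\lambda^{3/2}K^{-3/4}\le\lambda^{-k-1}K^{-1/2}$. Apply
Lemma~\ref{lem:anti} with $\gamma=1/\lambda$ for $i=1,\dots,k$ in turn. With
probability $1-o(1)$ we obtain $|x_i|\ge\lambda^{-i-1}K^{-1/2}$ for every $i$.

Finally, on $\mathcal E_k$ the squared Frobenius norm of
$\mathcal R(D_1,\dots,D_k)$ is at most $Cp\lambda^{4k}$. At most
$CpK\lambda^{6k+2}$ of its entries then pass the threshold, so the size limit on
$\cC$ is met.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dyson}}

\emph{Step 1: choice of $U$.} Let $b=\sqrt{\omega_p}\,pK\log\lambda$ and
$\Phi(U)=\sum_{i\ge1}\nn{E_U\Delta^i}^2\le h^2/(1-h^2)$. Start with a constant
$U$. Repeatedly append a finitely valued $V$ with $\Ent(V|U)\le b$ that maximizes
$\Phi(U,V)$ to within $1/p$; external randomness is allowed. One of the first
$\lfloor\sqrt{\omega_p}\rfloor$ steps increases $\Phi$ by at most
$C/\sqrt{\omega_p}$. Let $U$ be the variable just before that step. It satisfies
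the entropy bound. By orthogonality of martingale increments,
\begin{equation}\label{saturate}
\sup_{V:\ \Ent(V|U)\le b}\ \sum_{i\ge1}\nn{E_{U,V}\Delta^i-E_U\Delta^i}^2\to0 .
\end{equation}

Put $M_i=E_U\Delta^i$. We claim that for each fixed $k\ge1$,
\begin{equation}\label{moments}
E_U[A\Delta^k]\simeq\sum_{i=1}^k\cS[M_{i-1}]M_{k-i}.
\end{equation}
It suffices to show that for every bounded $U$-measurable $T$,
\begin{equation}\label{tested}
\av{A\Delta^kT}-\sum_{i=1}^k\av{AM_{i-1}AM_{k-i}T}\to0,
\end{equation}
since we may take $T$ to be the transpose of the difference in \eqref{moments}.

\emph{Step 2: revealing the large entries of powers.} Let $V$ list the matrices
$\Delta^i$ and $\Delta^iT$, $0\le i<k$, with entries rounded to the nearest
multiple of $K^{-1/4}$. Each rounded row has $O(\sqrt K)$ nonzeros, so
$\Ent(V)\le Cp\sqrt K\lambda\le pK$. Put $U_1=(U,V)$ and $P_i=E_{U_1}\Delta^i$.
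Then \eqref{maxnorm} holds, and $P_i\simeq M_i$ by \eqref{saturate}.

Define $R$ by \eqref{defR}, choosing the $U_1$-measurable matrix $R_0$ so that
$E_{U_1}R=0$. Both $R_0$ and $R$ are bounded. With $A_1=\Delta-P_1$, we have
\[
\av{\Delta R}=\av{A_1R}
=\av{A_1\Delta^kT}-\sum_{i=1}^k\av{A_1P_{i-1}A_1P_{k-i}T}.
\]
So \eqref{tested} is equivalent to $\av{\Delta R}\to0$.

\emph{Step 3: revealing $\Delta$ on $\cC$.} Given $(\Delta,U_1)$, draw sketches
$D_1,\dots,D_k$ and form $\cC$. This set is a function of $(U_1,D_1,\dots,D_k)$.
Let $\Delta_\cC$ agree with $\Delta$ on $\cC$ and vanish elsewhere. Let $\Gamma$
be $\Delta_\cC$ with entries rounded toward zero to multiples of
$\lambda^{-1}K^{-1/2}$.

The matrix $\lambda\sqrt K\,\Gamma$ has at most $pK$ nonzero entries. They are
integers, and their absolute values sum to at most $\lambda pK$, because
$\sum_{j,l}|\Delta(j,l)|\le p\sqrt K$. Given $\cC$, there are at most
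$(e\lambda^{6k+3})^{pK}$ choices for the support, $2^{pK}$ for the signs and
$(e\lambda)^{pK}$ for the magnitudes. Together with \eqref{sketchcost}, this
shows that $U_2=(U_1,D_1,\dots,D_k,\Gamma)$ satisfies
\[
\Ent(U_2|U)\le CpK\log\lambda\le b\qquad\text{for large }p.
\]
The matrix $R$ is affine in $(\Delta,\Delta^k)$, with bounded $U_1$-measurable
coefficients. Hence \eqref{saturate} gives $E_{U_2}R\simeq E_{U_1}R=0$. Since
$\nn\Gamma\le1$ and $\nn{\Delta_\cC-\Gamma}\le1/\lambda$,
\[
\av{\Delta_\cC'R}=\av{\Gamma'E_{U_2}R}+o(1)=o(1).
\]

\emph{Step 4: the positions outside $\cC$.} Apply Lemma~\ref{lem:container}
conditionally on $(\Delta,U_1)$. Splitting the positions according to whether
$|R(j,l)|<\lambda^{-1}K^{-1/2}$, we get
\[
\frac1pE\sum_{(j,l)\notin\cC}|\Delta(j,l)R(j,l)|
\le\frac1\lambda+o(1)\cdot\frac1pE\sum_{j,l}|\Delta(j,l)R(j,l)|
\le\frac1\lambda+o(1)\nn\Delta\nn R .
\]
Thus $\av{\Delta R}\to0$, which proves \eqref{moments}.

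\emph{Step 5: summation.} Multiply \eqref{moments} by $(-1)^kz^{-k-1}$ and sum
over $k$. The $k$th terms have norm at most $Ck(h/|z|)^k$, so dominated
convergence applies. We obtain
\[
I-(z+B)G(z)=E_U[A(z+\Delta)^{-1}]\simeq-\cS[G(z)]G(z).
\]
Multiplying on the right by the bounded matrix $G(z)^{-1}$ gives \eqref{dyson}.
\qed

\section{Estimation and classification on the plateau}\label{sec:upper}

\subsection{The semicircle law is least favorable}

Stay in the setting of Theorem~\ref{thm:dyson}, with $\Omega=I+\Delta$, and put
\[
G=G(1)=E_U\Sigma,\qquad W=G^{-1},\qquad L=\cS[G],\qquad F=G^{1/2}LG^{1/2}.
\]
The matrix $W$ is a function of $U$ and has spectrum in $[1-h,1+h]$.

\begin{theorem}\label{thm:trace}
We have $E\lK(W,\Omega)\le\zeta^2/4+o(1)$. If $\Delta$ has zero diagonals, then
also $E\lF(W,\Omega)\le\zeta^2/(1+\zeta^2)+o(1)$.
\end{theorem}

\begin{proof}
The bounds are continuous in $h$. We may therefore enlarge $h$ slightly and
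assume that $\|\Delta\|\le h_0$ for a constant $h_0<h$. Then \eqref{dyson} is
available at $z=\pm h$ as well as at $z=1$. With
$H_\pm=(E_U(h\pm\Delta)^{-1})^{-1}$, it gives
\begin{equation}\label{three}
W+L\simeq1+B,\qquad H_\pm+\cS[H_\pm^{-1}]\simeq h\pm B .
\end{equation}
All matrices and inverses that appear below are bounded.

\emph{Step 1: we show that}
\begin{equation}\label{F2}
\av{F^2}\le\zeta^4+o(1).
\end{equation}
Let $c_\pm=(1/h\pm1)/2$, so that $c_+(h+\Delta)+c_-(h-\Delta)=1+\Delta$. Put
$H=c_+H_++c_-H_-$. For a random positive definite matrix $M$,
\[
x'(EM^{-1})^{-1}x=\min\{E\,\xi'M\xi:\ E\xi=x\},
\]
the minimum being over random vectors $\xi$. So $M\mapsto(EM^{-1})^{-1}$ is
superadditive, and $H\preceq W$. By operator convexity of the inverse,
$H^{-1}\preceq h^2(c_+H_+^{-1}+c_-H_-^{-1})$. Hence \eqref{three} gives
$\cS[H^{-1}]\precsim h^2(1+B-H)$.

Define $Q=H^{-1}-h^2G$. Then $Q\succeq(1-h^2)G$ and
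$\cS[Q]\precsim h^2(W-H)$. Since $h(1+\zeta^2)=2\zeta$,
\[
\zeta^2WQW-h^2(W-H)=(\zeta W-hH)H^{-1}(\zeta W-hH)\succeq0 .
\]
It follows that $G\cS[Q]G\precsim\zeta^2Q$. In other words,
$P=Q^{1/2}AGQ^{-1/2}$ satisfies $E_U[P'P]\precsim\zeta^2$. Let
$J=E_U[P^2]=Q^{1/2}LGQ^{-1/2}$. By the Cauchy--Schwarz inequality,
\[
\nn J^2=\av{P\cdot PJ'}\le\nn P\nn{PJ'}\le\zeta^2\nn J+o(1).
\]
So $\nn J\le\zeta^2+o(1)$. As $F$ is similar to $J$, we have
$\av{F^2}=\av{J^2}\le\nn J^2$, and \eqref{F2} follows.

\emph{Step 2: the Kullback--Leibler loss.} For $z\ge1$, let
\[
\varphi(z)=1+\bigl\langle\log(z+\Delta)+\log G(z)-(z+B)G(z)
+\tfrac12G(z)\cS[G(z)]\bigr\rangle .
\]
Then $\varphi(\infty)=0$ and
\[
\frac{d\varphi}{dz}=\Bigl\langle\bigl(G(z)^{-1}+\cS[G(z)]-z-B\bigr)
\frac{dG}{dz}\Bigr\rangle .
\]
The first factor is bounded uniformly in $z\ge1$, and the second has norm at
most $Cz^{-2}$. By \eqref{dyson} and dominated convergence, $\varphi(1)\to0$.
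Since $(1+B)G\simeq I+LG$, we conclude from \eqref{F2} that
\[
E\lK(W,\Omega)=\tfrac12\av{\log\Omega+\log G}=\tfrac14\av F+o(1)
\le\zeta^2/4+o(1).
\]

\emph{Step 3: the Fisher loss.} Now $\av B=0$, so
$E\lF(W,\Omega)=1-\av W=\av L+o(1)$. Put
\[
N=W+H_-,\qquad V=G+H_-^{-1},\qquad \alpha=\frac{\zeta(1+\zeta^2)}{1+\zeta}.
\]
Adding two of the relations in \eqref{three} eliminates $B$ and gives
$\cS[V]\simeq1+h-N$. Also, $GV^{-1}G=G-N^{-1}$ and
$\alpha(1+h)=\zeta(1+\zeta)$. Write
$\av L=\av{(W^{1/2}AV^{1/2})(V^{-1/2}GAG^{1/2})}$. Then
\begin{align}
2\av L&\le\alpha\av{W\cS[V]}+\alpha^{-1}\av{LGV^{-1}G}\nonumber\\
&=\zeta(1+\zeta)\av W-\alpha\av{WN}+\alpha^{-1}\av F-\alpha^{-1}\av{LN^{-1}}+o(1).
\label{amgm}
\end{align}
Let $\Theta=I-(\zeta/\alpha)N^{-1}$ and $\tilde\Theta=W^{1/2}\Theta W^{1/2}$.
Direct calculation gives
\[
\alpha^{-1}N^{-1}=\zeta^{-1}(I-\Theta),\qquad
\alpha N=\zeta(I+\Theta)+\alpha\Theta N\Theta .
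\]
Moreover $\av{W\Theta N\Theta}\ge\nn{\tilde\Theta}^2$, because $N\succeq W$.
Substituting into \eqref{amgm},
\begin{align*}
(2+\zeta^{-1})\av L-\zeta^2\av W
&\le\alpha^{-1}\av F+\zeta^{-1}\av{(F-\zeta^2)\tilde\Theta}
-\alpha\nn{\tilde\Theta}^2+o(1)\\
&\le\frac1\alpha\Bigl(\av F+\frac{\av{(F-\zeta^2)^2}}{2\zeta^2}\Bigr)+o(1)
=\frac{\av{F^2}+\zeta^4}{2\alpha\zeta^2}+o(1).
\end{align*}
By \eqref{F2} the right side is at most $\zeta^2/\alpha+o(1)$. Using
$\av W=1-\av L+o(1)$, we arrive at
\[
(2+\zeta^{-1}+\zeta^2)\av L\le\zeta^2+\frac{\zeta(1+\zeta)}{1+\zeta^2}+o(1)
=(2+\zeta^{-1}+\zeta^2)\frac{\zeta^2}{1+\zeta^2}+o(1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dict}}\label{sec:dict}

We treat $\lF$. The argument for $\lK$ is the same, and we take the union of the
two sets. Write $\ell^*=\zeta^2/(1+\zeta^2)<1/2$.

Let $\mathcal N_p$ consist of the members of $\cM_p(h,K)$ with entries in
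$p^{-2}\mathbb Z$. Then $\log|\mathcal N_p|\le CpK\log p$. Multiplying $\Delta$
by $1-1/(hp)$ and rounding its entries toward zero shows that $\mathcal N_p$ is a
$(2/p)$-net in spectral norm. Both losses are Lipschitz in this norm on our
spectral range. So it suffices to approximate each member of $\mathcal N_p$ with
loss at most $\ell^*+\eta/2$.

Let $\omega_p\to\infty$ and $b=\omega_p\,pK\log\log p$. Let $\Omega$ be uniform on
any nonempty subset of $\mathcal N_p$. Theorems~\ref{thm:dyson} and
\ref{thm:trace} give $U$ with $\Ent(U)\le b$ and
$E\lF(W(U),\Omega)\le\ell^*+\eta/4$ for large $p$. This is uniform in the subset,
since the theorems apply to every sequence of laws.

By Markov's inequality, the loss is at most $\ell^*+\eta/2$ with probability at
least $\eta/4$. Also by Markov's inequality, the values of $U$ whose probability
is below $e^{-8b/\eta}$ have total mass at most $\eta/8$. Hence some
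$e^{8b/\eta}$ or fewer matrices approximate at least a fraction $\eta/8$ of the
subset.

Start from $\mathcal N_p$, remove the members so approximated, and repeat. After
$O(pK\log p)$ rounds nothing is left. The matrices collected form a set with
$\log|\cW_p|=O(b)$. Since $\omega_p\to\infty$ was arbitrary, the smallest such
set has $\log|\cW_p|=O(pK\log\log p)$. \qed

\subsection{The estimator and the trained classifier}

Let $\cW_p$ be any set of symmetric matrices with spectrum in $[1-h,1+h]$ and
$\log|\cW_p|\ll np$. Let $\hat\Sigma$ be the empirical second moment matrix of
$m\asymp n$ samples from $N(0,\Sigma)$. Define $\hat W$ as the minimizer over
$\cW_p$ of $\tr(W\hat\Sigma W-2W)$ for the Fisher loss, and of
$\tr(W\hat\Sigma)-\log\det W$ for the Kullback--Leibler loss.

\begin{lemma}\label{lem:erm}
For either loss $\ell$, uniformly over $\Omega\in\cM_p^+(h,K)$, the excess
$\ell(\hat W,\Omega)-\min_{W\in\cW_p}\ell(W,\Omega)$ tends to zero in probability
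and in mean.
\end{lemma}

\begin{proof}
For bounded symmetric $M$, the variable $p^{-1}\tr[M(\hat\Sigma-\Sigma)]$ is a
weighted sum of $mp$ independent centered $\chi_1^2$ variables, with weights
$O(1/(mp))$. Its absolute value exceeds $\eta\in(0,1)$ with probability at most
$2e^{-c\eta^2mp}$. Take a union bound over $M=W^2$ or $M=W$, with $W\in\cW_p$.
The losses are bounded, so convergence in mean follows.
\end{proof}

An orthogonal transformation of the vectors $Y_iX_i$ yields $Z$ together with
$n-1$ independent samples from $N(0,\Sigma)$, which are independent of $(Z,\mu)$.
Use half of them to compute $\hat W$ for the Fisher loss. Use the other half to
compute a second moment matrix $\hat\Sigma_2$, and put
$\hat\sigma_j^2=(\hat W\hat\Sigma_2\hat W)(j,j)$. Our classifier is a studentized
form of the IT classifier of \cite{FJY}:
\begin{equation}\label{classifier}
\hat Z=\hat WZ,\qquad
\hat\mu(j)=\sgn(\hat Z(j))\,1\{|\hat Z(j)|\ge t\hat\sigma_j\},\qquad
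\hat Y=\sgn(\hat\mu'\hat WX).
\end{equation}

\begin{lemma}\label{lem:class}
Fix $v\ge1$ and $r>v\rho_\theta^*(\beta)$. Suppose
$\lF(\hat W,\Omega)\le1-1/v+o_P(1)$ uniformly over $\cM_p(h,K)$. Then there is
$s\in(0,1)$ such that the error of \eqref{classifier} with $t=\sqrt{2s\log p}$
tends to zero, uniformly over $\cM_p(h,K)$.
\end{lemma}

\begin{proof}
Choose $\eta>0$ and $r_1$ with
$\rho_\theta^*(\beta)<r_1<\min\{\beta,\ r(1/v-2\eta)\}$. Let
$s=\min\{4r_1,(\beta+r_1)^2/(4r_1)\}$. Then $r_1<s\le2\delta(\beta,r_1)<1$.

Put $\sigma_j^2=(\hat W\Sigma\hat W)(j,j)\in[c,C]$. By chi-square tail bounds,
$t_j=t\hat\sigma_j/\sigma_j=t+o(1)$ for all $j$, with probability $1-o(1)$. The
ratio $e_j=\hat W(j,j)^2/\sigma_j^2$ satisfies
\[
2\hat W(j,j)-\sigma_j^2\le e_j\le\Omega(j,j)=1,
\]
the upper bound by the Cauchy--Schwarz inequality. The left side averages to
$1-\lF(\hat W,\Omega)$. So with probability $1-o(1)$, at least $\eta p$ indices
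have $e_j\ge1/v-2\eta$.

Let $\nu=\sqrt n\mu$ and $u_j=(\hat W\nu)(j)/\sigma_j=\sqrt{e_j}\,\nu(j)+\iota_j$.
Given $\hat W$, the term $\iota_j$ is independent of $\nu(j)$, and
$\sum_jE\iota_j^2\le CE\|\nu\|^2=Cp\eps\tau^2$. Thus only
$O_P(p\eps^2\tau^2)$ indices have both $\nu(j)=\tau$ and $|\iota_j|>1$. With
probability $1-o(1)$, therefore, at least $\eta p\eps/2$ indices have
$u_j\ge\sqrt{2r_1\log p}$.

Condition on $(\hat W,\hat\Sigma_2,\mu)$ in these events. Let
$\pi_j=P(|N(u_j,1)|\ge t_j)$, and put
\[
S_1=\sum_{|u_j|\ge1}\pi_j\ge p^{1-\beta-(\sqrt s-\sqrt{r_1})^2+o(1)},\qquad
S_0=\sum_{|u_j|<1}\pi_j\le p^{1-s+o(1)}.
\]
By the choice of $s$ and \eqref{delta},
\begin{equation}\label{sep}
\frac{S_1}{\sqrt{S_0+S_1}}\ge p^{1/2-\delta(\beta,r_1)+o(1)}\ge p^c\sqrt n .
\end{equation}

Consider $\hat\mu'\hat W\nu=\sum_j\sigma_ju_j\hat\mu(j)$. Each term has
nonnegative mean. If $|u_j|\ge1$, the mean is at least $c\pi_j$, since selection
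with the wrong sign is at most $e^{-2t_j}$ times as likely as selection with the
right sign. So the sum has mean at least $cS_1$.

If $(g_j)$ are jointly Gaussian with unit variances and correlation matrix $\Pi$,
then $\Var\sum_jf_j(g_j)\le\|\Pi\|\sum_j\Var f_j(g_j)$. This follows by expanding
in Hermite polynomials, since every Hadamard power of $\Pi$ has norm at most
$\|\Pi\|$. Here $\|\Pi\|\le C$. Also $u_j^2\Var\hat\mu(j)\le Ct^2\pi_j$. This is
immediate for $|u_j|\le2t$. For $|u_j|>2t$, it holds because $\pi_j\ge1/2$ and
$\Var\hat\mu(j)\le4e^{-u_j^2/10}$.

The sum thus has variance at most $Ct^2(S_0+S_1)$. By \eqref{sep} and Chebyshev's
inequality, $\hat\mu'\hat W\nu\ge cS_1$ with probability $1-o(1)$. Finally,
$\hat\mu'\hat W\Sigma\hat W\hat\mu\le C\|\hat\mu\|^2=O_P(S_0+S_1)$. The error
given $\mu$ and the training data is the standard normal tail probability at
$\hat\mu'\hat W\nu/(n\,\hat\mu'\hat W\Sigma\hat W\hat\mu)^{1/2}$. By \eqref{sep}
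this ratio tends to infinity in probability.
\end{proof}

\begin{remark}
The threshold can be chosen without knowing $(\beta,r)$. Hold out
$\lceil\sqrt n\rceil$ training samples and use them to choose among
$t=\sqrt{2i}$, $1\le i\le\log p$. The proof is unaffected by $o(1)$ changes in $r$
and $s$, so one of these thresholds succeeds. By Hoeffding's inequality, the
validation errors are uniformly within $o_P(1)$ of the true errors.
\end{remark}

\section{Lower bounds}\label{sec:lower}

\subsection{Diffuse priors}

We call a quantity \emph{negligible} if it is $O(p^{-C})$ for every $C$, uniformly
in the index $j$. An event is negligible if its probability is. Let $a_j$ be the
$j$th column of $\Delta$. Let $\Omega^{(j)}$ be $\Omega$ without row and column
$j$, and let $\Gamma_j$ be its inverse, padded with zeros to size $p\times p$. For
unit diagonals,
\begin{equation}\label{schur}
1/\Sigma(j,j)=1-a_j'\Gamma_ja_j .
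\end{equation}

\begin{definition}
Fix $v\ge1$. A sequence of priors on $\cM_p(h,K)$ is \emph{$v$-diffuse} if there
are $\sigma$-fields $\cF_j$ on the probability space of the prior, with
$\Omega^{(j)}$ being $\cF_j$-measurable, such that for all fixed $\xi,C>0$:
\begin{itemize}
\item[(D1)] the event $|\Sigma(j,j)-v|>\xi$ is negligible;
\item[(D2)] outside a negligible event,
$\sup_{\|x\|\le1}P(|x'a_j|>\xi\mid\cF_j)\le e^{-Cn}$.
\end{itemize}
\end{definition}

The point mass at $I$ is $1$-diffuse. We need two more examples.

\begin{lemma}\label{lem:priors}
\textup{(a)} Suppose $n\ll K\log p$. Let $0<h_1<h$, and define $\zeta_1$ from $h_1$
by \eqref{zeta}. There is a $(1+\zeta_1^2)$-diffuse prior under which
$\av{\log\Omega}\to\zeta_1^2/2-\log(1+\zeta_1^2)$.

\textup{(b)} If $n\ll K$, there is a $1/(1-h^2)$-diffuse prior.
\end{lemma}

\begin{proof}
(a) The class grows with $K$, so we may assume $K\le n$. Let $q=K/(2p)$ and
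$\alpha=h_1/\sqrt{2K}$. Let $\Delta$ have zero diagonals and independent entries
above the diagonal, equal to $\pm\alpha$ with probability $q/2$ each and to $0$
otherwise.

For independent symmetric entries bounded by $\alpha$, with variances summing to
at most $\sigma^2$ in each row, \cite[Corollary 3.12]{BvH} gives
$P(\|\Delta\|\ge2(1+\eta)\sigma+y)\le p\exp(-c_\eta y^2/\alpha^2)$ for
$0<\eta\le1/2$ and $y\ge0$. Here $\sigma=h_1/2$. Together with a Chernoff bound
for the degrees, this shows that $\mathcal A=\{I+\Delta\in\cM_p(h,K)\}$ has a
negligible complement. Our prior is the product law conditioned on $\mathcal A$,
with $\cF_j=\sigma(\Omega^{(j)})$. Outside a negligible event
$P(\mathcal A|\cF_j)\ge1/2$, so we may compute under the product law.

The mean spectral distributions of $\Delta$ and $\Omega^{(j)}-I$ converge to the
semicircle law on $[-h_1,h_1]$, since Lindeberg's condition holds
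\cite[Theorem 2.9]{BS}. The spectral average of a fixed function of bounded
variation deviates from its mean by more than $\xi$ with probability at most
$2e^{-c\xi^2p}$ \cite[Appendix C]{BCC}. The semicircle integrals of $1/(1+x)$ and
$\log(1+x)$ are $1+\zeta_1^2$ and $\zeta_1^2/2-\log(1+\zeta_1^2)$. This gives the
limit of $\av{\log\Omega}$. It also shows that
$|p^{-1}\tr\Gamma_j-1-\zeta_1^2|\le\xi$ outside a negligible event.

Condition on $\Omega^{(j)}$ with $\|\Omega^{(j)}-I\|\le h$. By Bernstein's
inequality, the diagonal part of $a_j'\Gamma_ja_j$ is within $\xi$ of
$h_1^2\tr\Gamma_j/(4p)$, except with probability $2e^{-cK}$. Condition also on the
support of $a_j$, of size at most $K$. By the Hanson--Wright inequality for the
signs, the off-diagonal part is at most $\xi$ in absolute value, except with
probability $2e^{-cK}$. Since $h_1^2(1+\zeta_1^2)/4=\zeta_1^2/(1+\zeta_1^2)$,
(D1) follows from \eqref{schur}.

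Let $\lambda_0=\frac12\log(1/q)\asymp\log p$. Then
$1-q+q\cosh y\le e^{y^2/\lambda_0}$ for all $y$. Indeed, for $|y|\le\lambda_0$ the
left side is at most $1+e^{-\lambda_0}y^2/2$, and otherwise it is at most
$e^{|y|}$. So for $\|x\|\le1$,
\[
P(|x'a_j|>\xi\mid\cF_j)\le2\exp\{-\xi^2\lambda_0/(4\alpha^2)\}
\le2\exp(-c\xi^2K\log p).
\]
This is (D2), because $n\ll K\log p$.

(b) We may assume $K\le n\log p$. Split the coordinates into an even number of
groups of size $k$ or $k+1$, where $K/2\le k\le K-2$, and pair the groups. Let
$d=\lceil\sqrt{nK}\rceil$, so that $n\ll d\ll k$. Independently for each pair,
with sizes $k_1$ and $k_2$, let $M$ be the upper left $k_1\times k_2$ corner of a
Haar orthogonal matrix $O$ of order $k+d$. Let $\Omega$ be block diagonal with
blocks $\bigl(\begin{smallmatrix}I&hM\\hM'&I\end{smallmatrix}\bigr)$. Then
$\Omega\in\cM_p(h,K)$.

Suppose $j$ corresponds to a row $M_j$ of $M$; columns are treated in the same way.
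By Jensen's inequality,
\[
(1-h^2\|M_j\|^2)^{-1}\le\Sigma(j,j)=(I-h^2MM')^{-1}(j,j)\le(1-h^2)^{-1}.
\]
The quantity $1-\|M_j\|^2$ is a sum of at most $d$ squared coordinates of a uniform
unit vector in $\mathbb R^{k+d}$, and (D1) follows. Let $\cF_j$ be generated by
the other blocks and by the other $k_1-1$ rows of $O$ that meet $M$. Given $\cF_j$,
row $j$ of $O$ is a uniform unit vector in a subspace of dimension at least $d$.
Hence $P(|x'a_j|>\xi|\cF_j)\le2e^{-d\xi^2/2}$, which gives (D2).
\end{proof}

\subsection{The score of one feature}

Fix a $v$-diffuse prior and an index $j$. Write $a=a_j$, $\Gamma=\Gamma_j$,
$\gamma=1-1/v$ and $m=n+1$. Given $\Omega$, let $N$ be an $m\times p$ matrix with
independent $N(0,\Sigma)$ rows, and let $N_j$ be its $j$th column. Let $g$ be the
density of $N$ given $\cF_j$. Then
\begin{equation}\label{score}
-\frac{\partial\log g}{\partial N(1,j)}=E[(N\Omega)(1,j)\mid\cF_j,N]
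=\frac{N(1,j)}v+R_1(N),
\end{equation}
where $R_1$ is the first coordinate of
$R(N)=E[Na+\gamma N_j\mid\cF_j,N]\in\mathbb R^m$. The next lemma says that the
other features add almost nothing to the marginal score $N(1,j)/v$.

\begin{lemma}\label{lem:score}
We have $ER_1^4\le C$ and $ER_1^2\to0$, uniformly in $j$. For every $\eta>0$, the
event $|R_1|>\eta\sqrt{\log p}$ is negligible.
\end{lemma}

\begin{proof}
The fourth moment bound follows from Jensen's inequality. The posterior of $a$
depends on $N$ only through $N'N$, so the law of $R$ is rotation invariant. Thus
$ER_1^2=E\|R\|^2/m$ and $P(|R_1|>y\|R\|/\sqrt m)\le2e^{-y^2/2}$. As
$E\|R\|^4\le Cm^2$, it suffices to show that $\{\|R\|^2>2\eta m\}$ is negligible
for every $\eta\in(0,1)$.

Draw $\tilde a$ from the posterior of $a$, independently of $a$ given $(\cF_j,N)$.
Put
\[
\Psi=(Na+\gamma N_j)'(N\tilde a+\gamma N_j).
\]
Then $\|R\|^2=E[\Psi|\cF_j,N]$ and $E\Psi^2\le Cm^2$. By the Cauchy--Schwarz and
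Markov inequalities, it suffices to show that $\{\Psi>\eta m\}$ is negligible.

Fix $\xi>0$, small compared with $\eta^2$. The pairs $(\cF_j,a)$ and
$(\cF_j,\tilde a)$ have the same law. So by (D1) and \eqref{schur}, outside a
negligible event,
\begin{equation}\label{typical}
|a'\Gamma a-\gamma|\le\xi,\qquad|\tilde a'\Gamma\tilde a-\gamma|\le\xi,\qquad
\|N_j\|^2\le2m/(1-h).
\end{equation}
Condition on $\cF_j$, and let $\pi$ be the conditional prior of $a$. Let $Q$ be the
law of $N$ when the rows are centered Gaussian with block diagonal precision
matrix, the blocks being $1-\gamma$ at coordinate $j$ and $\Omega^{(j)}$ elsewhere.
The law $P_a$ of $N$ given $a$ has density
\[
\Lambda_a=\frac{dP_a}{dQ}=\Bigl(\frac{1-a'\Gamma a}{1-\gamma}\Bigr)^{m/2}
\exp\bigl(-\tfrac12\gamma\|N_j\|^2-N_j'Na\bigr).
\]
With $\bar\Lambda=\int\Lambda_a\,d\pi$, the joint law of $(a,\tilde a,N)$ is
$(\Lambda_a\Lambda_{\tilde a}/\bar\Lambda)\,d\pi\,d\pi\,dQ$. The event
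$\bar\Lambda<e^{-\xi m}$ has probability at most $e^{-\xi m}$. So for any event
$\mathcal B$,
\begin{equation}\label{replica}
P(\mathcal B|\cF_j)\le e^{-\xi m}
+e^{\xi m}\iint E_Q[\Lambda_a\Lambda_{\tilde a}1_{\mathcal B}]\,d\pi\,d\pi .
\end{equation}

First let $\mathcal B$ be the event that \eqref{typical} holds and
$|a'\Gamma\tilde a|>\xi$. Under $P_a$ and given $N_j$, the variable $N_j'N\tilde a$
is Gaussian, with mean and variance $O(\|N_j\|^2)$. Hence
$E_Q[\Lambda_a\Lambda_{\tilde a}1_{\mathcal B}]\le e^{Cm}1\{|a'\Gamma\tilde a|>\xi\}$.
Since $\|\Gamma a\|\le C$, (D2) and \eqref{replica} show that $\mathcal B$ is
negligible.

Next let $\mathcal B$ be the event that \eqref{typical} holds,
$|a'\Gamma\tilde a|\le\xi$ and $\Psi>\eta m$. The measure
$\Lambda_a\Lambda_{\tilde a}\,dQ$ is a multiple of a Gaussian law with independent
rows. Their precision matrix has $(j,j)$ entry $1+\gamma$, off-diagonal column
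$a+\tilde a$, and remaining block $\Omega^{(j)}$. Its Schur complement at $j$ is
\[
s=1+\gamma-(a+\tilde a)'\Gamma(a+\tilde a)=1-\gamma+O(\xi)>0.
\]
The total mass of the measure is therefore
\[
\Bigl[\frac{(1-a'\Gamma a)(1-\tilde a'\Gamma\tilde a)}{(1-\gamma)s}\Bigr]^{m/2}
=e^{O(\xi)m}.
\]
Under the normalized law, a row $x$ has $x(j)\sim N(0,1/s)$. Its other coordinates
are those of $w-\Gamma(a+\tilde a)x(j)$, where $w\sim N(0,\Gamma)$ is independent
of $x(j)$. Hence
\[
a'x+\gamma x(j)=a'w+O(\xi)x(j),\qquad
\tilde a'x+\gamma x(j)=\tilde a'w+O(\xi)x(j).
\]
These two variables have bounded variances and covariance $O(\xi)$. By Bernstein's
inequality, $\Psi>\eta m$ has probability at most $e^{-c\eta^2m}$ under the
normalized law. So the right side of \eqref{replica} is at most
$e^{-\xi m}+e^{(C\xi-c\eta^2)m}$, which is negligible for small $\xi$.
\end{proof}

Now add the signal. Put $\nu=\sqrt m\mu$. Its nonzero coordinates equal
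$\tau_1=\tau\sqrt{m/n}$. Let $\mathbf x=e_1\nu'+N$, where $e_1,e_2,\dots$ is the
standard basis of $\mathbb R^m$. Let $\cG_j$ be generated by $\cF_j$ and
$(\nu(l))_{l\ne j}$, and define
\[
\psi_j=E[\nu(j)\mid\cG_j,\mathbf x].
\]

\begin{lemma}\label{lem:post}
If $r/v<\beta$, then $\max_jE\psi_j^2\le p^{-2\delta(\beta,r/v)+o(1)}$.
\end{lemma}

\begin{proof}
Let $z=\mathbf x(1,j)$, and let $N^y$ be $N$ with $y$ added to its $(1,j)$ entry.
By \eqref{score}, the log likelihood ratio of $\nu(j)=\tau_1$ against $\nu(j)=0$,
given $\cG_j$, is
\[
\log\Lambda(z)+\int_0^{\tau_1}R_1(N^{\nu(j)-y})\,dy,\qquad
\Lambda(z)=\exp\{(\tau_1z-\tau_1^2/2)/v\}.
\]
Given $\Omega$, the density of $N^y$ relative to $N$ has second moment
$e^{y^2}\le p^C$ for $|y|\le\tau_1$. Fix $\eta>0$. By Lemma~\ref{lem:score} and the
Cauchy--Schwarz inequality, $E(|R_1(N^y)|-\eta\sqrt{\log p})_+$ is negligible,
uniformly in such $y$. So the integral is at most $\eta\tau_1\sqrt{\log p}+1$
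outside a negligible event. In that case
\[
\psi_j\le p^{C\eta}\min\{1,\eps\Lambda(z)\}.
\]

For a large constant $C_1$, we have $P(|z|>C_1\sqrt{\log p})\le p^{-2}$. For
$|z|\le C_1\sqrt{\log p}$ and $|\Sigma(j,j)-v|\le\eta$, the density of $z$ given
$\Omega$ is at most $p^{C\eta}(1+\eps\Lambda(z))$ times that of $N(0,v)$. Also,
$(1+y)\min\{1,y\}^2\le2y^\kappa$ for $y\ge0$ and $\kappa\in[1,2]$. With $r_1=r/v$,
(D1) now gives
\[
E\psi_j^2\le p^{C\eta}\,p^{-\kappa\beta+\kappa(\kappa-1)r_1}+p^{-2+o(1)}.
\]
For $\kappa=\min\{2,(\beta+r_1)/(2r_1)\}$, we have
$-\kappa\beta+\kappa(\kappa-1)r_1=-2\delta(\beta,r_1)$. Let $\eta\to0$.
\end{proof}

\subsection{From one feature to the label}

\begin{theorem}\label{thm:lower}
Under a $v$-diffuse prior, the following hold.
\begin{itemize}
\item[(a)] If $r<v\rho^*_\theta(\beta)$, the Bayes classification error tends to
$1/2$.
\item[(b)] The Bayes risk for $\lF$ is at least $1-1/v-o(1)$.
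\item[(c)] The Bayes risk for $\lK$ equals $\frac12(\log v+\av{\log\Omega})+o(1)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The training labels are independent of $(Y_1X_1,\dots,Y_nX_n,X,Y)$ and may be
discarded. Stack $Y_1X_1,\dots,Y_nX_n,X$ as rows. The resulting matrix is
$u\nu'+N$, with $u=(1,\dots,1,Y)'/\sqrt m$. The two possible unit vectors $u$ make
an angle $\phi_0=O(n^{-1/2})$, and the law of $N$ is invariant under rotations of
$\mathbb R^m$.

Let $f_\phi$ be the marginal density of $(e_1\cos\phi+e_2\sin\phi)\nu'+N$. We must
show that $\|f_{\phi_0}-f_0\|_1\to0$. By invariance, $\|\partial_\phi f_\phi\|_1$
does not depend on $\phi$. Writing $\dot f$ for the derivative at $\phi=0$, we
have
\begin{equation}\label{rotate}
\|f_{\phi_0}-f_0\|_1\le Cn^{-1/2}\|\dot f\|_1 .
\end{equation}

Let $f_{\nu,\Omega}$ be the density of $\mathbf x=e_1\nu'+N$ given the parameters.
Let $x_2$ be the second row of $\mathbf x$, and $\partial_j$ the derivative in
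$x_2(j)$. For each fixed $\mathbf x$,
\[
\psi_j(\mathbf x)=\frac{E[\nu(j)f_{\nu,\Omega}(\mathbf x)\mid\cG_j]}
{E[f_{\nu,\Omega}(\mathbf x)\mid\cG_j]}.
\]
Taking expectations over the parameters only, we therefore get
\[
\dot f=-\sum_j\partial_jE[\nu(j)f_{\nu,\Omega}]
=-\sum_j\partial_jE[\psi_jf_{\nu,\Omega}]
=E\Bigl[f_{\nu,\Omega}\Bigl(\psi'\Omega x_2-\sum_j\partial_j\psi_j\Bigr)\Bigr].
\]
The $\psi_j$ are bounded and smooth, and their derivatives grow at most
polynomially. Given the parameters and the other rows, $x_2\sim N(0,\Sigma)$. The
Cauchy--Schwarz inequality and Gaussian integration by parts give
\begin{equation}\label{ibp}
\|\dot f\|_1^2\le E\Bigl(\psi'\Omega x_2-\sum_j\partial_j\psi_j\Bigr)^2
=E\psi'\Omega\psi+E\sum_{j,l}\partial_l\psi_j\,\partial_j\psi_l
\le\sum_jE\bigl(2\psi_j^2+\|\nabla\psi_j\|^2\bigr),
\end{equation}
where the gradient is in $x_2$.

We have $\nabla\psi_j=-\operatorname{Cov}(\nu(j),\Omega x_2\mid\cG_j,\mathbf x)$.
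Given $(\cG_j,\mathbf x)$, only row and column $j$ of $\Delta$ are random. Their
contribution to $\Omega x_2$ has norm at most $\chi=|x_2(j)|+|a_j'x_2|$. Hence
\[
\|\nabla\psi_j\|\le E[(\nu(j)+\psi_j)\chi\mid\cG_j,\mathbf x]
\le2\psi_j\log p+2\tau_1E[\chi1\{\chi>\log p\}\mid\cG_j,\mathbf x].
\]
The last term has negligible second moment, since $\chi$ has Gaussian tails.
Combining \eqref{rotate}, \eqref{ibp} and Lemma~\ref{lem:post},
\[
\|f_{\phi_0}-f_0\|_1^2\le p^{1-\theta-2\delta(\beta,r/v)+o(1)}\to0 .
\]

(b) Take the last $n$ rows of $N$ as the sample, and let $x$ be the first row. Let
$G$ be the posterior mean of $\Sigma$ given the sample. The Bayes estimator for
both losses is $W=G^{-1}$. The Bayes risks are $1-\av W$ and
$\frac12\av{\log G+\log\Omega}$. Since $Wx$ is a function of $N$,
\begin{align*}
\av W=\av{2W-W\Sigma W}
&=\frac1p\sum_jE\bigl[2(\Omega x)(j)(Wx)(j)-(Wx)(j)^2\bigr]\\
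&\le\frac1p\sum_jE\bigl(E[(\Omega x)(j)\mid\cF_j,N]\bigr)^2 .
\end{align*}
By \eqref{score}, Lemma~\ref{lem:score} and (D1), the right side tends to $1/v$.

(c) By (D1), $\av G=\av\Sigma\to v$. Together with (b), this gives
$\av{G/v+vG^{-1}-2}\le o(1)$. Since $(\log y)^2\le y+1/y-2$ for $y>0$, we conclude
that $\av{\log G}\to\log v$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:class}--\ref{thm:est}}

For the upper bounds, apply Lemmas~\ref{lem:erm} and \ref{lem:class} with the
following sets $\cW_p$.
\begin{itemize}
\item If $n\gg K\log p$, use the net $\mathcal N_p$ of Section~\ref{sec:dict}. The
best Fisher loss in this set is $o(1)$.
\item If $n\gg K\log\log p$, use the set in Theorem~\ref{thm:dict}, with $K$
replaced by $\max\{K,\lceil\sqrt n\rceil\}$ and with $\eta$ arbitrarily small. The
best losses are at most $1-1/(1+\zeta^2)+\eta$ and $\zeta^2/4+\eta$.
\item For any $K$, use the single matrix $(1-h^2)I$. On $[1-h,1+h]$ we have
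$1/y\le(2-y)/(1-h^2)$. So $p^{-1}\tr\Sigma\le1/(1-h^2)$, and the Fisher loss is at
most $h^2$.
\end{itemize}

For the lower bounds, apply Theorem~\ref{thm:lower}. Use the point mass at $I$ for
any $K$, the prior of Lemma~\ref{lem:priors}(a) with $h_1$ arbitrarily close to $h$
if $n\ll K\log p$, and the prior of Lemma~\ref{lem:priors}(b) if $n\ll K$. Under
the second prior, Theorem~\ref{thm:lower}(c) gives the Bayes risk
$\zeta_1^2/4+o(1)$. Random guessing has error $1/2$, so the upper and lower bounds
match in each regime. \qed

\end{document}
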